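# Global Minima in Federated Learning: Two Sharp Thresholds for Second-Order Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every client can minimize its own regularized non-convex loss globally. We ask how heterogeneous the clients can be before they lose the ability to minimize their average loss globally. Let $\delta$ be the second-order heterogeneity. Assume only that the average loss has $\mu$-quadratic growth, which permits any number of spurious local minima, and put $\kappa=\delta/\mu$. There are two sharp thresholds. For arbitrary solution sets, the SABER method converges linearly when $\kappa<1$, while for $\kappa>1$ every protocol needs $e^{\Omega(d)}$ bits in dimension $d$. For a unique minimizer, the threshold is $\kappa=2$. We reach it with a stateless method in which each client solves its subproblem several times, is repelled from its earlier solutions, and returns their average. The method needs $\mathcal O\big(\log(1/\varepsilon)/\log(2/\kappa)\big)$ rounds, and we prove a matching lower bound for every $\kappa<2$. The lower bounds allow arbitrary messages, randomization and unlimited local computation.

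## 1 Introduction

Federated learning trades local computation for communication. For non-convex problems, the usual analysis asks the local solver to approach a stationary point and then shows that the federation does the same. A strong local solver can do more, since it can leave a bad basin. We study when this ability passes from the clients to the federation.

We consider the problem

$$\min_{w\in\mathbb R^d} f(w)=\frac1M\sum_{m=1}^M f_m(w) \tag{1}$$

with continuously differentiable $f_m$. Our starting point is SABER (Anonymous), whose analysis places no smoothness or convexity condition on $f$ and constrains only the differences between clients.

**Assumption 1** (Second-order heterogeneity). *For every $m$, the gradient of $f_m-f$ is $\delta$-Lipschitz, where $\delta>0$.*

SABER is known to reach a global minimum under the Polyak–Łojasiewicz (PŁ) inequality. Under that inequality every stationary point is already optimal, so there is no bad basin to leave. We use a weaker condition.

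**Assumption 2** (Quadratic growth). *The set $W_*$ of global minimizers of $f$ is non-empty and, with $f_*=\min f$,*

$$f(w)-f_*\ge\frac\mu2\operatorname{dist}(w,W_*)^2\quad\text{for all }w.$$

For smooth functions, PŁ implies Assumption 2 (Karimi et al., 2016). The converse is far from true. Adding to all clients the same non-negative function vanishing on $W_*$ preserves both assumptions and both constants. This operation can create any number of local minima, separated by barriers of any height.

We write $\kappa=\delta/\mu$. Given $w_0$ and $R\ge\operatorname{dist}(w_0,W_*)$, we call a method **$\varepsilon$-accurate** on a class of instances if, on each of them, its output satisfies $\operatorname{dist}(\hat w,W_*)^2\le\varepsilon R^2$ with probability at least $2/3$.

Table 1: Communication needed to approach a global minimizer under Assumption 1.

| Condition on $f$ | Spurious minima allowed | Range | Communication | Reference |
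|---|---|---|---|---|
| PŁ | ✗ | all $\kappa$ | $\mathcal O\big((\kappa\sqrt M+M)\log\frac1\varepsilon\big)$ vectors | Anonymous |
| Quadratic growth | ✓ | $\kappa<1$ | $\mathcal O\big(\frac{\log(1/\varepsilon)}{\log(1/\kappa)}\big)$ rounds | Theorem 1 |
| Quadratic growth | ✓ | $\kappa>1$ | $e^{\Omega(d)}$ bits | Theorem 4 |
| Quadratic growth, unique minimizer | ✓ | $\kappa<2$ | $\Theta\big(\frac{\log(1/\varepsilon)}{\log(2/\kappa)}\big)$ rounds | Theorems 2, 5 |
| Quadratic growth, unique minimizer | ✓ | $\kappa>2$ | $e^{\Omega(d)}$ bits | Theorem 4 |

Our contributions are the following.

- For general solution sets, we show that SABER with exact gradients and global local solves tolerates the largest possible heterogeneity. No protocol passes $\kappa=1$ with subexponential communication.
- For a unique minimizer, we give a stateless method that tolerates twice as much heterogeneity. We prove that $\kappa=2$ cannot be passed.
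- For a unique minimizer and every $\kappa<2$, we determine the number of rounds up to universal constants. It diverges like $1/(2-\kappa)$.
- Without any growth condition, one iteration gives expected suboptimality $\delta R^2/2$. We show that improving the constant $1/2$ costs exponential communication.

These are statements about communication. We treat the global local solver as an oracle, and it may be computationally expensive.

## 2 Related Work

**Methods under second-order heterogeneity.** Regularized, drift-corrected subproblems go back to DANE (Shamir et al., 2014). Khaled & Jin (2022) and Lin et al. (2023) study client sampling under strong convexity. For non-convex losses, SABER and the methods of Jiang et al. (2024) guarantee approximate stationarity. To our knowledge, the existing global guarantees in this line all use conditions that exclude spurious minima. Jiang et al. also point out that averaging non-convex local solutions can be harmful, and they select a single client's model. Our method averages at both the client and the server.

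**Globally solved subproblems.** Theorem 1 is the surrogate inequality of Mairal (2013), combined with the observation that a random client halves the worst-case surrogate error. Our contribution there is the matching impossibility result. Global solutions of non-convex subproblems are also used by Geiping & Moeller (2018) and Gruntkowska et al. (2025). Liao & Zheng (2025) use quadratic growth when it dominates the weak-convexity constant, which we leave unrestricted.

Penalizing proximity to earlier solutions is familiar from diverse $M$-best inference (Batra et al., 2012). Our weights and analysis are inspired by Jung's theorem (Jung, 1901) and the enclosing-ball iteration of Bădoiu & Clarkson (2003).

**Communication lower bounds.** The closest lower bound we know is that of Alistarh & Korhonen (2020, Appendix A). They use set disjointness to show that global non-convex optimization needs exponential communication, with no similarity or growth assumption. Babichenko et al. (2018) study local search on sums of functions over graphs. Arjevani & Shamir (2015) prove round lower bounds under similarity for convex problems and a structured class of algorithms. One of our instances adapts their alternating chain.

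We use known bounds for disjointness and pointer chasing, together with the smooth interpolation construction of Taylor et al. (2017). The new difficulty is to lose no constant factor in $\kappa$.

## 3 A new method

At the current model $w_k$, client $m$ receives an estimate $v_k$ of $\nabla f(w_k)$. It forms SABER's local objective with stepsize $1/\delta$:

$$\phi_{k,m}(w)=f_m(w)+\langle v_k-\nabla f_m(w_k),w-w_k\rangle+\frac\delta2\|w-w_k\|^2. \tag{2}$$

When $\kappa>1$, minimizing (2) can fail even with identical clients. Take $w_0\ne0$ and $f(w)=\frac\mu2\|w\|^2+\Lambda\|w\|^2\|w-w_0\|^2$ with large $\Lambda$. Moving from the well at $w_0$ to the well at $0$ gains about $\frac\mu2\|w_0\|^2$ and costs about $\frac\delta2\|w_0\|^2$, so the iterates stay in the wrong well.

Quadratic growth nevertheless forces all low points of (2) into a ball around a unique minimizer. A client can therefore collect low points that are far apart and estimate the center of that ball. The returned average may itself have a large loss. We call the resulting method SABER-R, for repulsive restarts.

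**Algorithm 1** SABER-R

1. **Input:** $w_0$, $\delta$, $\mu$, number of local solves $T\ge1$.
2. **For** $k=0,1,2,\dots$:
   - Obtain $v_k\approx\nabla f(w_k)$.
   - Draw a fresh uniformly random set $\mathcal S_k$ of clients, of any fixed size.
   - Each client $m\in\mathcal S_k$ computes, for $t=1,\dots,T$,
   $$u_t\approx\operatorname*{argmin}_w\ \psi_t(w),\qquad \psi_t(w)=\phi_{k,m}(w)-\frac{\mu}{2t}\sum_{i<t}\|w-u_i\|^2, \tag{3}$$
   and returns $z_{k,m}=\frac1T\sum_{t=1}^Tu_t$.
   - Set $w_{k+1}=\frac1{|\mathcal S_k|}\sum_{m\in\mathcal S_k}z_{k,m}$.

An iteration takes two rounds, one for gradients and one for models. Clients keep no state between iterations. With $T=|\mathcal S_k|=1$ and exact gradients, this is SABER synchronized at every step.

### 3.1 Solving the subproblem

Each $\psi_t$ is $f_m$ plus a linear term and an isotropic quadratic of curvature $\delta-\mu(t-1)/t$. This curvature is positive when $\kappa\ge1$. In the range where restarts are needed, they therefore call the same kind of solver as SABER does.

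**Assumption 3** (Inexact global solution). *Every local solve satisfies $\psi_t(u_t)\le\inf\psi_t+\tau$.*

### 3.2 Convergence theory

The first lemma describes how a client's view differs from $f$. Put $e_k=v_k-\nabla f(w_k)$.

**Lemma 1.** *Under Assumption 1, up to an additive constant,*

$$\phi_{k,m}(w)=f(w)+\langle e_k,w\rangle+D_{k,m}(w),$$

*where $D_{k,m}\ge0$ and $\frac1M\sum_mD_{k,m}(w)=\frac\delta2\|w-w_k\|^2$.*

Comparing a local solution with the nearest global minimizer gives the result for general solution sets.

**Theorem 1.** *Let Assumptions 1–3 hold with $\tau=0$, and let $e_k=0$ and $T=|\mathcal S_k|=1$. For $K\ge1$,*

$$\frac\mu2\,\mathbb E\operatorname{dist}(w_K,W_*)^2\le\mathbb E[f(w_K)-f_*]\le\frac\mu2\kappa^KR^2.$$

*The bound $\mathbb E[f(w_1)-f_*]\le\delta R^2/2$ holds without quadratic growth.*

### 3.3 Improved threshold for a unique minimizer

Now let $W_*=\{w_*\}$. By Lemma 1 and Assumption 2, the function $\phi=\phi_{k,m}$ satisfies

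$$\phi(w)-\phi(w_*)\ge\frac\mu2\|w-w_*\|^2+\langle e,w-w_*\rangle-D\quad\text{for all }w, \tag{4}$$

with $e=e_k$ and $D=D_{k,m}(w_*)$. When $e=0$, a minimizer of $\phi$ lies within squared distance $2D/\mu$ of $w_*$. Repulsion removes the factor $2$.

**Lemma 2.** *Suppose that $\phi$ satisfies (4) and that $u_1,\dots,u_T$ are produced by (3) under Assumption 3. Their average $z$ satisfies*

$$\|z-w_*\|\le\sqrt{1+\frac1T}\left(\sqrt{\frac{D+\tau}\mu}+\frac{3\|e\|}\mu\right).$$

**Theorem 2.** *Let Assumptions 1–3 hold with $W_*=\{w_*\}$, $\tau=0$ and $e_k=0$. For any size of $\mathcal S_k$,*

$$\mathbb E\|w_K-w_*\|^2\le\left[\frac\kappa2\Big(1+\frac1T\Big)\right]^KR^2.$$

*If $\kappa<2$ and $T\ge2/\log(2/\kappa)$, the method is $\varepsilon$-accurate after $\big\lceil2\log(3/\varepsilon)/\log(2/\kappa)\big\rceil$ iterations.*

*Proof sketch.* The weight $\mu/(2t)$ makes the comparison of $\psi_t(u_t)$ with $\psi_t(w_*)$ a bound on the increment of $\|\sum_{i\le t}(u_i-w_*)\|^2$. These increments telescope, which gives Lemma 2. The resulting squared error is linear in $D_{k,m}(w_*)$, whose mean over clients is given by Lemma 1. □

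Two local solves already cover $\kappa<4/3$, and nine cover $\kappa<1.8$. One final step as in Theorem 1 converts the distance bound into a bound on $f-f_*$.

### 3.4 Partial participation

Theorem 2 needs only one client to train, but it uses all clients for the gradient. The method also tolerates errors in both steps.

**Theorem 3.** *Let Assumptions 1–3 hold with $W_*=\{w_*\}$ and $\mathbb E\|e_k\|^2\le\nu^2$ for all $k$. If $\lambda=\sqrt{\frac\kappa2(1+\frac1T)}<1$, then*

$$\big(\mathbb E\|w_K-w_*\|^2\big)^{1/2}\le\lambda^KR+\frac{\sqrt2}{1-\lambda}\left(\sqrt{\frac\tau\mu}+\frac{3\nu}\mu\right).$$

If client gradients have variance at most $\sigma^2$ and $v_k$ averages $C$ sampled gradients, we can take $\nu^2=\sigma^2/C$. Sampling thus adds an error floor and leaves the threshold unchanged.

## 4 Lower bounds

### 4.1 Setup

In each round of a **protocol**, the server sends arbitrary messages to any clients, and they reply simultaneously with self-delimiting bit strings. Each client knows its entire function. Clients may keep state, share randomness and compute without limit. We count the worst-case number of rounds and of bits sent by clients. Throughout this section, $M$ is any even number.

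All our instances come from finite quadratic problems. A **template** consists of:

- a public finite set $X$ of points $x=(x^1,x^2)\in\mathbb R^N\times\mathbb R^N$;
- two private symmetric matrices $B_1,B_2$ whose columns have $\ell_1$-norm at most $1$.

Its objective is

$$q(x)=\tfrac12\langle x^1,B_1x^1\rangle+\tfrac12\langle x^2,B_2x^2\rangle,\qquad x\in X.$$

Let $q_*$ be the minimum, $X_*$ the set of minimizers, and $r=\operatorname{dist}(0,X_*)$. The template has **parameters** $(s,\rho)$, where $0<\rho\le1\le s$, if for all $x,y\in X$ and $i\in\{1,2\}$,

$$\|x^i\|_1\le s,\qquad\|x\|\ge\rho,\qquad x^i\ne y^i\ \Rightarrow\ \|x^i-y^i\|\ge\rho.$$

It has **growth** $\mu_0$ if $q(x)-q_*\ge\frac{\mu_0}2\operatorname{dist}(x,X_*)^2$ on $X$.

The next lemma realizes a template in dimension $\mathcal O(\log N)$ with an arbitrarily small loss in the constants.

**Lemma 3.** *Fix $s,\rho,\mu_0$ and $\xi\in(0,1/5]$. There is $c_0>0$ with the following property. Let $d\ge2$ and $N\le e^{c_0d}$. Every template with parameters $(s,\rho)$ admits a map $\Pi:\mathbb R^d\to X$ and $C^1$ functions $F_1,F_2$ on $\mathbb R^d$, where $\Pi$ depends only on $X$ and $F_i$ only on $(X,B_i)$, such that $f=(F_1+F_2)/2$ satisfies:*

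1. *$\nabla(F_i-f)$ is $(1+\xi)$-Lipschitz.*
2. *$f_*=q_*$, $\ f\ge q\circ\Pi$, $\ |W_*|=|X_*|$, and $\operatorname{dist}(0,W_*)\le(1+\xi)r$.*
3. *$\operatorname{dist}(\Pi(w),X_*)\le\frac52\operatorname{dist}(w,W_*)$ for all $w$.*
4. *If the template has growth $\mu_0$, then Assumption 2 holds with $\mu=\mu_0/(1+\xi)^2$.*

### 4.2 Exponential communication above the thresholds

**Theorem 4.** *In each case below there are $c,d_0>0$, depending only on $\kappa$ or $\alpha$, such that for $d\ge d_0$ the protocol must send at least $e^{cd}$ bits.*

*(a) $\kappa>2$, and the protocol is $\frac1{10}$-accurate on instances satisfying Assumptions 1–2 with a unique minimizer.*

*(b) $\kappa>1$, and the protocol is $\frac1{10}$-accurate on instances satisfying Assumptions 1–2.*

*(c) $\alpha<1$, and the protocol achieves $f(\hat w)-f_*\le\alpha\delta R^2/2$ with probability at least $2/3$ on every instance satisfying Assumption 1 and $\operatorname{dist}(w_0,W_*)\le R$.*

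*Proof sketch.* Take $\delta\approx1$. Two groups of clients each prefer a subset of exponentially many almost orthogonal unit vectors. The one vector that both prefer is better by $1/2$, and finding it solves set disjointness.

With a unique minimizer, a wrong vector must be *replaced* by the right one. This is a move of squared length $2$, so $\mu\approx1/2$. With many minimizers, we arrange that the right vector can be *added* to the wrong one. The squared length is then close to $1$, so $\mu\approx1$. □

### 4.3 Rounds below the threshold

**Theorem 5.** *Let $0<\kappa<2$ and $0<\varepsilon<1/10$. There are $c,d_0>0$, depending only on $\kappa$ and $\varepsilon$, such that the following holds for $d\ge d_0$. Every protocol that sends at most $e^{cd}$ bits and is $\varepsilon$-accurate on instances satisfying Assumptions 1–2 with a unique minimizer uses more than*

$$\frac{\log(1/(10\varepsilon))}{4\log(2/\kappa)}-2$$

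*rounds.*

For $\varepsilon\le1/100$, this matches Theorem 2 up to universal multiplicative and additive constants. It also matches Theorem 1 for $\kappa\le0.9$.

Algorithm 1 sends real vectors, but it fits this bit budget on the hard instances. With full participation its iterates stay within $\mathcal O(R)$ of $w_0$, and rounding errors enter recursion (5) below additively. The gradients of our instances are bounded there independently of $d$. Hence $\mathcal O(\log d)$ bits per coordinate suffice for fixed $\kappa$ and $\varepsilon$.

## 5 Conclusion

Under convexity or PŁ, greater heterogeneity slows federated optimization gradually. Under quadratic growth alone, communication jumps from a dimension-free number of vectors to exponentially many bits. The jump occurs at $\delta=\mu$ for general solution sets and at $\delta=2\mu$ for a unique minimizer. Stateless methods reach both limits.

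We have not determined the complexity exactly at the thresholds, and our lower bounds are proved for even $M$. We also leave open whether the factor $1/(1-\kappa)$ in Theorem 1 is necessary as $\kappa\uparrow1$.

## References

D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

Anonymous. Federated learning under second-order data heterogeneity. Manuscript.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. arXiv:1804.02676, 2018.

M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

D. Batra, P. Yadollahpour, A. Guzman-Rivera, and G. Shakhnarovich. Diverse M-best solutions in Markov random fields. *ECCV*, 2012.

J. Geiping and M. Moeller. Composite optimization by nonconvex majorization-minimization. arXiv:1802.07072, 2018.

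K. Gruntkowska, H. Li, A. Rane, and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. Preprint, 2025.

X. Jiang, A. Rodomanov, and S. U. Stich. Federated optimization with doubly regularized drift correction. *ICML*, 2024.

H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 123, 1901.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

A. Khaled and C. Jin. Faster federated optimization under second-order similarity. Preprint, 2022.

F.-Y. Liao and Y. Zheng. A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804, 2025.

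D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: algorithms and analysis. arXiv:2304.07504, 2023.

J. Mairal. Optimization with first-order surrogate functions. *ICML*, 2013.

X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *STOC*, 1991.

A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106(2), 1992.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

# A Theory

## A.1 Proof of Lemma 1

Put $h_m=f_m-f$ and

$$D_{k,m}(w)=h_m(w)-h_m(w_k)-\langle\nabla h_m(w_k),w-w_k\rangle+\frac\delta2\|w-w_k\|^2.$$

Substituting $v_k-\nabla f_m(w_k)=e_k-\nabla h_m(w_k)$ into (2) gives the decomposition. Since $\nabla h_m$ is $\delta$-Lipschitz, $D_{k,m}\ge0$. Since $\sum_mh_m=0$, the average is as claimed. □

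## A.2 Proof of Theorem 1

Let $w_*$ be a point of $W_*$ nearest to $w_k$, and let $m$ be the sampled client. By Lemma 1 and optimality of $w_{k+1}$,

$$f(w_{k+1})\le f(w_{k+1})+D_{k,m}(w_{k+1})\le f_*+D_{k,m}(w_*).$$

The point $w_*$ does not depend on $m$, so

$$\mathbb E[f(w_{k+1})-f_*\mid w_k]\le\frac\delta2\operatorname{dist}(w_k,W_*)^2.$$

Taking $k=0$ proves the last claim. Under Assumption 2, the right side is at most $\kappa(f(w_k)-f_*)$, and induction finishes the proof. □

## A.3 Proof of Lemma 2

Translate so that $w_*=0$, and let $U_t=u_1+\dots+u_t$ with $U_0=0$. The inequality $\psi_t(u_t)\le\psi_t(0)+\tau$ reads

$$\phi(u_t)-\phi(0)\le\frac\mu{2t}\Big((t-1)\|u_t\|^2-2\langle u_t,U_{t-1}\rangle\Big)+\tau.$$

Bound the left side from below by (4) and multiply by $2t$. This gives

$$\mu\big(\|U_t\|^2-\|U_{t-1}\|^2\big)=\mu\big(\|u_t\|^2+2\langle u_t,U_{t-1}\rangle\big)\le2t(D+\tau)-2t\langle e,u_t\rangle.$$

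Summing, we obtain for every $t\le T$

$$\mu\|U_t\|^2\le t(t+1)(D+\tau)-2\Big\langle e,\ tU_t-\sum_{i<t}U_i\Big\rangle.$$

Let $b=\max_{1\le t\le T}\|U_t\|/\sqrt{t(t+1)}$. Then $\|U_i\|\le b(i+\frac12)$, so

$$\Big\|tU_t-\sum_{i<t}U_i\Big\|\le b\Big(t^2+\frac t2+\frac{t^2-1}2\Big)\le\frac32\,b\,t(t+1).$$

At a maximizing $t$ we get $\mu b^2\le D+\tau+3\|e\|b$. Hence $b\le\sqrt{(D+\tau)/\mu}+3\|e\|/\mu$. Finally, $\|z\|=\|U_T\|/T\le b\sqrt{1+1/T}$. □

## A.4 Proofs of Theorems 2 and 3

Let $\bar D_k$ be the average of $D_{k,m}(w_*)$ over $m\in\mathcal S_k$. By Lemma 2, the triangle inequality and concavity of the square root,

$$\|w_{k+1}-w_*\|\le\sqrt{1+\frac1T}\left(\sqrt{\frac{\bar D_k}\mu}+\sqrt{\frac\tau\mu}+\frac{3\|e_k\|}\mu\right). \tag{5}$$

Lemma 1 gives $\mathbb E[\bar D_k\mid w_k]=\frac\delta2\|w_k-w_*\|^2$. Write $R_k=(\mathbb E\|w_k-w_*\|^2)^{1/2}$ and $\lambda^2=\frac\kappa2(1+\frac1T)$. Minkowski's inequality yields

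$$R_{k+1}\le\lambda R_k+\sqrt2\big(\sqrt{\tau/\mu}+3\nu/\mu\big).$$

Unrolling proves Theorem 3. Taking $\tau=\nu=0$ proves the first claim of Theorem 2.

If $T\ge2/\log(2/\kappa)$, then $1+1/T\le e^{1/T}\le\sqrt{2/\kappa}$, so $\lambda^2\le\sqrt{\kappa/2}$. The stated number of iterations gives $R_K^2\le\varepsilon R^2/3$, and Markov's inequality applies. □

## A.5 Proof of Lemma 3

Set

$$\beta=1+\xi,\qquad\gamma=\frac{\xi\rho^2}{50s^2},\qquad r_0=\frac{\xi\rho^2}{30s},\qquad c_0=\frac{\gamma^2}{12}.$$

The constant $\Lambda\ge10s^2/(\xi\rho^2)$ will be fixed in Step 3. Each $B_i$ has operator norm at most $1$ on $\ell_1$. By symmetry, the same holds on $\ell_2$.

**Step 1: reducing the dimension.** Let $d'=\lfloor d/2\rfloor\ge d/3$. Draw $V\in\mathbb R^{d'\times N}$ with independent uniform entries $\pm1/\sqrt{d'}$. By Hoeffding's inequality, the probability that some two distinct columns have inner product exceeding $\gamma$ in absolute value is less than $N^2e^{-d'\gamma^2/2}\le1$. We can therefore fix $V$ such that

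$$|\langle Va,Va'\rangle-\langle a,a'\rangle|\le\gamma\|a\|_1\|a'\|_1,\qquad\|Va\|\le\|a\|_1. \tag{6}$$

Write $w=(w^1,w^2)$ and $p_x=(Vx^1,Vx^2)$. If $d$ is odd, append a zero row to the second copy of $V$.

For distinct $x,y\in X\cup\{0\}$, (6) shows that $\|p_x-p_y\|^2$ and $\|x-y\|^2$ differ by at most $8\gamma s^2\le0.16\,\xi\|x-y\|^2$. Thus

$$0.9\|x-y\|\le\|p_x-p_y\|\le(1+0.08\xi)\|x-y\|. \tag{7}$$

Let $\Pi(w)$ be an $x\in X$ minimizing $\|w-p_x\|$, with a fixed rule for ties.

**Step 2: the private functions.** Fix $i$ and write $B=B_i$. For $a\in\{x^i:x\in X\}$, define

$$g_a=V(B+\beta I)a,\qquad h_a=\frac12\langle a,Ba\rangle+\frac\beta2\|Va\|^2+\frac{\|VBa\|^2}{2\Lambda},$$

$$\ell_a(u)=h_a+\langle g_a,u-Va\rangle+\frac{\|g_a\|^2}{4\beta}.$$

Let

$$H(u)=\min_{u'}\Big\{\max_a\ell_a(u')+\beta\|u-u'\|^2\Big\},\qquad Q_i(u)=H(u)-\frac\beta2\|u\|^2.$$

As a Moreau envelope, $H$ is convex with $2\beta$-Lipschitz gradient. Co-coercivity of $\nabla H$ then shows that $\nabla Q_i$ is $\beta$-Lipschitz.

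Keeping a single $\ell_a$ in the maximum gives

$$H(u)\ge h_a+\langle g_a,u-Va\rangle, \tag{8}$$

with equality if $\ell_a$ is maximal at $u-g_a/(2\beta)$. In particular, $Q_i(u)\ge-C_1(1+\|u\|^2)$ for a constant $C_1$ depending only on $s$.

We claim that equality holds in (8) whenever $\|u-Va\|\le r_0$. Let $u_a=Va-g_a/(2\beta)$, take $a'\ne a$, and put $z=a-a'$. Expanding the definitions gives

$$\begin{aligned}
\ell_a(u_a)-\ell_{a'}(u_a)&=h_a-h_{a'}-\langle g_{a'},Vz\rangle-\frac{\|g_a-g_{a'}\|^2}{4\beta}\\
&=\frac12\langle z,Bz\rangle+\frac\beta2\|Vz\|^2-\frac{\|V(B+\beta I)z\|^2}{4\beta}\\
&\quad+\langle Ba',z\rangle-\langle VBa',Vz\rangle+\frac{\|VBa\|^2-\|VBa'\|^2}{2\Lambda}.
\end{aligned}$$

The last fraction is at least $-s^2/(2\Lambda)$. By (6), deleting $V$ from the other terms changes their sum by at most $\gamma s^2\big(2\beta+(1+\beta)^2/\beta+2\big)\le10\gamma s^2$. Therefore

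$$\ell_a(u_a)-\ell_{a'}(u_a)\ge\frac{\beta^2\|z\|^2-\|Bz\|^2}{4\beta}-10\gamma s^2-\frac{s^2}{2\Lambda}\ge(0.45-0.2-0.05)\,\xi\rho^2.$$

Since $\|g_a-g_{a'}\|\le5s$ and $5sr_0<0.2\,\xi\rho^2$, the function $\ell_a$ is maximal within distance $r_0$ of $u_a$. This proves the claim. Consequently, for $\|y\|\le r_0$,

$$Q_i(Va+y)=\frac12\langle a,Ba\rangle+\frac{\|VBa\|^2}{2\Lambda}+\langle VBa,y\rangle-\frac\beta2\|y\|^2. \tag{9}$$

**Step 3: the shared function.** Let $\mathcal B_x$ be the closed ball of radius $r_0$ around $p_x$. By (7), the balls of twice this radius are disjoint. Using radial cutoffs, choose a smooth function $P$ that equals

- $\frac12\|w-p_x\|^2$ on $\mathcal B_x$,
- $1+\|w\|^2$ outside the doubled balls,
- a convex combination of these two expressions in between.

Outside $\bigcup_x\mathcal B_x$ we have $P(w)\ge c_1(1+\|w\|^2)$, where $c_1>0$ depends only on $s,\rho,\xi$. Define

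$$F_i(w)=(\Lambda+\beta)P(w)+2Q_i(w^i).$$

Then $F_1-f=f-F_2=Q_1(w^1)-Q_2(w^2)$. The two terms act on separate blocks of variables, which proves property 1.

By (9), for $w\in\mathcal B_x$,

$$f(w)=q(x)+\frac\Lambda2\|w-b_x\|^2,\qquad b_x=p_x-\frac1\Lambda(VB_1x^1,VB_2x^2). \tag{10}$$

Now fix $\Lambda$, depending only on $s,\rho,\xi,\mu_0$, so large that $2s/\Lambda\le r_0$, that $\Lambda\ge\mu_0(1+1/\xi)$, and that

$$f(w)>s^2+\frac{\mu_0}2(\|w\|+3s)^2\quad\text{outside }\textstyle\bigcup_x\mathcal B_x. \tag{11}$$

The lower bounds on $P$ and $Q_i$ make (11) possible. We then have $\|b_x-p_x\|\le r_0\le\xi\rho/30$ and $\|b_x\|\le3s$. Also, $|q|\le s^2$ on $X$.

**Step 4: properties 2–4.** Since $\Pi=x$ on $\mathcal B_x$, (10) and (11) give $f\ge q\circ\Pi$, $f_*=q_*$ and $W_*=\{b_x:x\in X_*\}$. By (7), $\|b_x\|\le(1+\xi)\|x\|$. This proves property 2.

For property 3, let $b_x\in W_*$ be nearest to $w$, and suppose that $\hat x=\Pi(w)\ne x$. Then

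$$0.9\|\hat x-x\|\le\|p_{\hat x}-p_x\|\le2\|w-p_x\|\le2\|w-b_x\|+0.1\|\hat x-x\|.$$

Rearranging gives the claim.

Outside the balls, property 4 follows from (11). For $w\in\mathcal B_x$, let $y\in X_*$ be nearest to $x$. By (7),

$$\|b_x-b_y\|\le(1+0.08\xi+\xi/15)\|x-y\|\le\sqrt{1+\xi}\,\|x-y\|.$$

Young's inequality now gives

$$\|w-b_y\|^2\le(1+\xi)^2\|x-y\|^2+(1+1/\xi)\|w-b_x\|^2.$$

Multiply by $\mu_0/(2(1+\xi)^2)$. By the growth of the template and (10), the resulting right side is at most $f(w)-f_*$. □

## A.6 Proof of Theorem 4

**The reduction.** Suppose a family of templates shares $X$ and $r$ and has growth $\mu_0>1/\kappa$. Choose $\xi\le1/5$ with $(1+\xi)^3\le\kappa\mu_0$. Give $F_1$ to half of the clients and $F_2$ to the others. By Lemma 3, Assumptions 1–2 hold with $\delta=1+\xi$ and $\mu=\delta/\kappa$. We may take $w_0=0$ and $R=(1+\xi)r$. Rescaling values and arguments gives any other $\delta$ and $R$.

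Alice, holding $B_1$, and Bob, holding $B_2$, can simulate any protocol on this instance. They exchange their clients' replies, and each runs a copy of the server. If the protocol is $\varepsilon$-accurate, property 3 shows that both obtain a point $\hat x=\Pi(\hat w)$ with

$$\operatorname{dist}(\hat x,X_*)^2\le9\varepsilon r^2 \tag{12}$$

with probability at least $2/3$.

We use the following theorem of Kalyanasundaram & Schnitger (1992) and Razborov (1992).

> Alice and Bob hold $A_1,A_2\subseteq[N]$ with $|A_1\cap A_2|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, uses $\Omega(N)$ bits.

Let $B_i$ be diagonal, with entry $-1$ on $A_i$ and $+1$ elsewhere. We take $X=\{(y,y)/\sqrt2:y\in Y\}$ for a set $Y$ specified below, and identify $X$ isometrically with $Y$. If $A_1\cap A_2=\{j_*\}$ and $Z=[N]\setminus(A_1\cup A_2)$, then

$$q(y)=\frac12\Big(\sum_{j\in Z}y_j^2-y_{j_*}^2\Big).$$

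In each case we show that, on intersecting inputs, the decoded point $\hat y$ has $\hat y_{j_*}>0$ with probability at least $2/3$. All points of $Y$ will have support of size bounded independently of $N$.

This suffices. The players run the simulation and abort if it exceeds the protocol's bit budget. They then exchange their membership bits on the support of $\hat y$, and report an intersection only if they find one. They never err on disjoint inputs. The budget is therefore $\Omega(N)-\mathcal O(1)$, and we take $N=\lfloor e^{c_0d}\rfloor$.

**(a)** Let $Y$ be the standard basis, so that $s=\rho=r=1$. The unique minimizer is the $j_*$-th basis vector. Every other point has gap at least $1/2$ and lies at squared distance $2$ from it. The growth is thus $\mu_0=1/2>1/\kappa$. With $\varepsilon=1/10$, (12) forces $\hat y$ to be the minimizer.

**(b)** Fix an integer $n$ with $1+1/n<\kappa$, and let

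$$Y=\Big\{y\in\{0,\tfrac1n,\dots,1\}^N:\ 0<\sum_jy_j\le n+1\Big\}.$$

We may take $s=n+1$ and $\rho=1/(2n)$. Supports have size at most $n(n+1)$. The minimizers are the points with $y_{j_*}=1$ that vanish on $Z$, so $r=1$.

Given $y\in Y$, put $\Delta=1-y_{j_*}$. Set the coordinates in $Z$ to zero and raise $y_{j_*}$ to $1$. If the sum now exceeds $n+1$, the excess is $i/n\le\Delta$ for an integer $i\le n$. In that case the coordinates other than $j_*$ sum to more than $n$, so at least $n$ of them are positive. Lower $i$ of them by $1/n$.

The result is a minimizer, and the last operation contributes $i/n^2\le\Delta/n$ to the squared distance. Since $\Delta^2\le\Delta\le1-y_{j_*}^2$,

$$\operatorname{dist}(y,X_*)^2\le\sum_{j\in Z}y_j^2+\Delta^2+\frac\Delta n\le2\Big(1+\frac1n\Big)(q(y)-q_*).$$

The growth is therefore $\mu_0=n/(n+1)>1/\kappa$. By (12), $\hat y$ is at distance less than $1$ from $X_*$, so $\hat y_{j_*}>0$.

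**(c)** Use the template of (a), with $\xi$ so small that $\alpha(1+\xi)^3<1$. Here $\delta=R=1+\xi$. On success, property 2 gives

$$q(\hat y)-q_*\le f(\hat w)-f_*<\tfrac12,$$

so $\hat y$ is the minimizer. □

## A.7 Proof of Theorem 5

We use the pointer-chasing bound of Mao et al. (2024, Corollary 1.3), which sharpens that of Nisan & Wigderson (1991).

> Alice holds $\pi_1:[n]\to[n]$ and Bob holds $\pi_2:[n]\to[n]$. Let $j_0=1$, and let $j_k=\pi_1(j_{k-1})$ for odd $k$ and $j_k=\pi_2(j_{k-1})$ for even $k$. Any randomized protocol with $L-1$ alternating messages, Alice first, that outputs the parity of $j_L$ with error at most $1/3$ uses $\Omega(n/L)$ bits.

Set

$$\alpha=\frac\kappa2,\qquad\theta=\alpha^4,\qquad L=\left\lfloor\frac{\log(1/(10\varepsilon))}{4\log(2/\kappa)}\right\rfloor.$$

Then $\theta^L\ge10\varepsilon$. We must rule out protocols with $K\le L-2$ rounds, so we may assume $L\ge2$.

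Index the coordinates by words over $[n]$ of length at most $2L$, so that $N\le(2L+1)n^{2L}$. Call step $k$ of a word *correct* if its letters $j_{k-1},j_k$ obey the recursion above, with $j_0=1$. For a word $J$ of length $2L$, let $y(J)$ have entry $\theta^{k/2}$ at the length-$k$ prefix of $J$, for $k=0,\dots,2L$, and zeros elsewhere.

Let $J_*$ be the word whose steps are all correct. If the first incorrect step of $J$ is $k$, then

$$\|y(J)-y(J_*)\|^2=2\sum_{i=k}^{2L}\theta^i. \tag{13}$$

We use one of two templates. In both, $X$ is an isometric copy of $\{y(J)\}$, with parameters $s=2L+1$ and $\rho=\theta^L$.

**Case $\alpha>2/3$.** Let $x^1$ and $x^2$ be the parts of $y(J)$ on words of odd and even length, respectively. Let $B_1$ be diagonal, with entry $-1$ at words whose odd steps are all correct and $+1$ elsewhere. Define $B_2$ in the same way using even steps.

All entries along $J_*$ are $-1$. A first error at step $k$ changes the entries at lengths $k,k+2,\dots$ to $+1$. Hence

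$$q(J)-q(J_*)\ge\sum_{\substack{k\le i\le2L\\ i\equiv k\ (\mathrm{mod}\ 2)}}\theta^i\ge\frac1{1+\theta}\sum_{i=k}^{2L}\theta^i.$$

By (13), the growth is $\mu_0=1/(1+\theta)$. This exceeds $1/\kappa$ because

$$2\alpha-1-\alpha^4=(1-\alpha)(\alpha^3+\alpha^2+\alpha-1)>0.$$

**Case $\alpha\le2/3$.** Let $x=(y(J),y(J))/\sqrt2$. Join each non-empty word whose last step is correct to the word obtained by deleting its last letter. The edges from odd steps form a matching, and so do those from even steps. Let $-B_1$ and $-B_2$ be their adjacency matrices. Then

$$q(J)=-\frac12\sum_{i:\ \text{step }i\text{ of }J\text{ is correct}}\theta^{i-1/2}.$$

A first error at step $k$ costs at least $\frac12\theta^{k-1/2}$, while (13) is at most $2\theta^k/(1-\theta)$. The growth is therefore $\mu_0=(1-\theta)/(2\sqrt\theta)$. This exceeds $1/\kappa$ because $\alpha+\alpha^4<1$.

**Decoding.** In both cases $B_i$ depends only on $\pi_i$, the word $J_*$ is the unique minimizer, and

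$$r^2=\sum_{i=0}^{2L}\theta^i\le2\sum_{i=0}^L\theta^i.$$

By (13), a word with an error among its first $L$ steps is at squared distance at least $\theta^Lr^2\ge10\varepsilon r^2$ from the minimizer. Whenever (12) holds, the decoded word therefore reveals $j_L$.

A $K$-round protocol can be simulated with $K+1$ alternating messages. Alice sends her clients' replies for round 1, Bob sends his for rounds 1 and 2, Alice sends hers for rounds 2 and 3, and so on. If $K\le L-2$, the protocol must therefore send $\Omega(n/L)$ bits.

Lemma 3 permits $n=\big\lfloor(e^{c_0d}/(2L+1))^{1/(2L)}\big\rfloor$. With $c=c_0/(4L)$ and $d$ sufficiently large, the required communication exceeds $e^{cd}$. □
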